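# A Short Proof of Structure Identification for Doubly Penalized Additive Models

Claude

*Autonomous unpublished manuscript*

**Summary.** Lian, Chen, and Yang (2012) proposed a spline estimator with two SCAD penalties, on the norm of each additive component and on the norm of its second derivative. Their main theorem says that it finds the zero and the linear components with probability tending to one. We give a short proof under their assumptions: the number of covariates is fixed, the spline dimension $K$ satisfies $K\to\infty$ and $K/n\to0$, and the tuning parameters tend to zero more slowly than the nonparametric rate. The proof uses no eigenvalue bound, no B-spline basis and no convergence rate for the components. It also shows that the global minimizers are exactly the oracle estimators. The second derivative is taken unscaled, as in their displayed criterion; we show that the theorem is false with the rescaling mentioned in their text.

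*Key words:* Additive models; Exact penalization; Oracle property; SCAD.

## 1. Introduction

A covariate in an additive model may have no effect, a linear effect or a nonlinear effect, and penalization lets the data decide among the three. Procedures for finding the linear effects have been built on smoothing splines (Zhang, Cheng, and Liu, 2011) and on the group minimax concave penalty (Huang, Wei, and Ma, 2012). Lian, Chen, and Yang (2012), henceforth LCY, used two smoothly clipped absolute deviation (SCAD) penalties (Fan and Li, 2001). High-dimensional procedures followed (Lian, Liang, and Ruppert, 2015; Li, Wang, and Nettleton, 2018).

The main result of LCY is their Theorem 2, on identification of the structure. Its proof starts from eigenvalue bounds for two penalty matrices and for the random spline design, the last taken from Wang, Li, and Huang (2008). It derives a preliminary rate for the B-spline coefficients, sharpens that rate, and then argues by contradiction for each type of component. The other proofs of such results that we know also rest on design eigenvalues.

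In this article we replace that chain by one qualitative lemma and one scalar inequality. The lemma says that a good fit cannot make a nonzero component nearly zero, or a nonlinear component nearly linear. The corresponding penalties are therefore constant. The remaining penalties control the *uniform* distance to the true model, by Taylor's formula. Here it matters that a zero component carries both penalties. A uniform bound holds at every design point, so the design matrix may even be singular.

Section 2 states the identification theorem. For completeness it also gives the convergence rate and the limit law of the slopes, neither of which is used for identification. Section 3 has two examples that explain the form of the statements. All proofs are in the Appendix.

## 2. Methodology

### 2.1 Spline Estimator

We observe $n$ independent copies of $(Y,X)$, where $X\in[0,1]^p$, $p$ is fixed, and
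$$
Y=f(X)+\epsilon,\qquad f(x)=\mu+\sum_{j=1}^p f_j(x_j).
$$
Let $\nu$ be the law of $X$ and $\nu_n$ the empirical law. We write $\|\cdot\|$, $\|\cdot\|_\nu$ and $\|\cdot\|_n$ for the $L_2$ norms under Lebesgue measure, $\nu$ and $\nu_n$. In $\|\cdot\|_n$ and its inner product $\langle\cdot,\cdot\rangle_n$, a function is identified with its vector of values at the data. Linear functions may have an intercept.

Take the splines of order $q$ on $[0,1]$ with $K+1-q$ equally spaced interior knots. Let $\mathcal S$ be the space of functions $g(x)=g_0+\sum_j g_j(x_j)$ whose components $g_j$ are such splines. This is a nonrandom space of dimension $pK+1$. The components are made unique by requiring $\sum_i g_j(X_{ij})=0$. The estimator $\hat f$, defined by equations (2) and (3) of LCY, minimizes over $\mathcal S$
$$
Q(g)=\|Y-g\|_n^2+\sum_{j=1}^p p_{\lambda_1}(\|g_j\|)+\sum_{j=1}^p p_{\lambda_2}(\|g_j''\|). \tag{1}
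$$
The SCAD penalty is given by $p_\lambda(0)=0$ and $p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$, with $a>2$ fixed. Thus
$$
\lambda\min(t,\lambda)\le p_\lambda(t)\le (a+1)\lambda^2/2, \tag{2}
$$
with equality on the right when $t\ge a\lambda$.

### 2.2 Asymptotic Results

We use the assumptions of LCY.

- **(A1)** $X$ has a continuous density $\rho$ on $[0,1]^p$, whose marginal densities are bounded away from zero and infinity.
- **(A2)** $\epsilon$ is independent of $X$, with mean zero and finite variance $\sigma^2$.
- **(A3)** $Ef_j(X_j)=0$ for all $j$. The function $f_j$ is nonlinear for $j\le p_1$, linear and nonzero for $p_1<j\le s$, and zero for $j>s$.
- **(A4)** For $j\le p_1$, $f_j$ is Hölder smooth of order $d>1/2$. That is, $|f_j^{(k)}(t)-f_j^{(k)}(t')|\le C|t-t'|^{d-k}$, where $k$ is the largest integer strictly below $d$. Also $q\ge d+2$.

Let $\mathcal M$ be the subspace of $\mathcal S$ on which $g_j$ is linear for $p_1<j\le s$ and zero for $j>s$. An *oracle estimator* is a minimizer of $\|Y-g\|_n$ over $\mathcal M$. Put $r_n=(K/n)^{1/2}+K^{-d}$. Parts (a) and (b) of our main result are Theorem 2 of LCY.

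**Theorem 1 (Identification).** *Assume (A1)–(A4), $K\to\infty$, $K/n\to0$, $\lambda_1,\lambda_2\to0$ and $\min(\lambda_1,\lambda_2)/r_n\to\infty$. With probability tending to one, the minimizers of (1) are exactly the oracle estimators, and each of them satisfies*

*(a) $\hat f_j\equiv0$ for $j>s$;*

*(b) $\hat f_j$ is linear for $p_1<j\le s$;*

*(c) $\hat f_j$ is nonzero for $j\le s$ and nonlinear for $j\le p_1$.*

The next result corresponds to Theorem 1 of LCY. They state the componentwise rate under $K/n\to0$ alone, but Section 3.2 shows that a further condition is needed for it to hold for all minimizers.

**Theorem 2 (Rates).** *Assume (A1)–(A4), $K\to\infty$, $K/n\to0$ and $\lambda_1,\lambda_2\to0$. Any minimizer of (1) satisfies $\|\hat f-f\|_n=O_p(r_n)$. If also $K\log K/n\to0$, then $\|\hat f_j-f_j\|=O_p(r_n)$ for every $j$.*

We turn to the slopes $\beta_0$ of the linear components and their estimates $\hat\beta$. Let $X^{(1)}=(X_1,\dots,X_{p_1})^T$ and $W=(X_{p_1+1},\dots,X_s)^T$. Let $h(X^{(1)})$ be the coordinatewise $L_2$ projection of $W-EW$ onto the additive functions of $X^{(1)}$, and put
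$$
V=W-EW-h(X^{(1)}),\qquad \Sigma=E(VV^T).
$$
The centering of $W$ is not displayed in LCY, but is required because the model has an intercept. Their remaining conditions are as follows.

- **(A5)** The additive components of $h$ are Hölder smooth of order $d$, and $\Sigma$ is positive definite.

**Theorem 3 (Asymptotic Normality).** *Under the assumptions of Theorem 1, (A5) and $\sqrt n/K^{2d}\to0$, we have $\sqrt n(\hat\beta-\beta_0)\to N(0,\sigma^2\Sigma^{-1})$ in distribution.*

**Remark 1.** LCY also multiply the matrix representing $\|g_j''\|^2$ by $K^{-4}$. This changes the second penalty to $p_{\lambda_2}(\kappa\|g_j''\|)$ with $\kappa=K^{-2}$, and Section 3.1 shows that (b) can then fail under the stated tuning conditions. For any $\kappa=\kappa_n\in(0,1]$, Theorem 1 holds for the rescaled penalty if those conditions are replaced by
$$
\lambda_1\to0,\qquad \lambda_2/\kappa\to0,\qquad \min(\lambda_1,\kappa\lambda_2)/r_n\to\infty .
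$$
The proof is the same, with $\lambda=\min(\lambda_1,\kappa\lambda_2)$ in Step 2.

## 3. Examples

In both examples $p=1$, $X$ is uniform, $\epsilon$ is standard normal, $d=2$ and $q=4$.

### 3.1 The Rescaled Penalty

Let $f(x)=x-1/2$, $K\sim n^{1/5}$ and $\lambda_1=\lambda_2=n^{-1/5}$. The assumptions of Theorem 1 hold. Use the second penalty $p_{\lambda_2}(K^{-2}\|g_1''\|)$, and suppose that a minimizer $\hat f$ is linear.

Step 1 of the proof of Theorem 1 applies unchanged because $p_1=0$. So, with probability tending to one, the first penalty is at its maximum at $\hat f$. Let $u$ be $x^2$ minus its least squares linear fit at the data. Then $u''=2$, and for all real $t$,
$$
0\le Q(\hat f+tu)-Q(\hat f)\le-2t\langle\epsilon,u\rangle_n+t^2\|u\|_n^2+2\lambda_2K^{-2}|t|.
$$
Letting $t\to0$ from both sides gives $|\langle\epsilon,u\rangle_n|\le\lambda_2K^{-2}=o(n^{-1/2})$. However, given the covariates, $\sqrt n\langle\epsilon,u\rangle_n$ is normal with variance $\|u\|_n^2\to1/180$. The probability that a linear minimizer exists therefore tends to zero.

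### 3.2 A Singular Design

Let $f(x)=x^2-1/3$ and $K\sim n/\sqrt{\log n}$, and use (1) with $\lambda_1=\lambda_2=r_n^{1/2}$. With probability tending to one, the largest gap between observations exceeds $(\log n)/(2n)$. This is of larger order than the knot spacing, so some nonzero B-spline vanishes at all the data.

Adding any multiple of it to an oracle estimator gives another oracle estimator. By Theorem 1 the set of minimizers is unbounded in $L_2$. Thus identification holds in cases where no componentwise rate holds for all minimizers.

## 4. Conclusion

Identification by the double SCAD penalty does not require accurate estimation of the components or a well-conditioned design. Our proof of Theorem 1 uses only the dimension, smoothness and approximation power of the spline space, and the fact that it contains the linear functions. As in LCY, the results concern global minimizers with $p$ fixed.

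Several ingredients come from earlier work. The bound on the projected noise, the use of the flat part of SCAD, and the comparison with a nearby member of the true model all appear in LCY. Equality of a global minimizer with the oracle estimator is known for linear and grouped linear models under eigenvalue conditions (Kim, Choi, and Oh, 2008; Zhang and Zhang, 2012; Huang, Breheny, and Ma, 2012). Step 2 below is a form of the exact penalty principle (Clarke, 1983). Replacing design conditions by a dimension count is standard in distribution-free regression (Györfi et al., 2002). In the supplementary results, Lemma 2(a) is a variant of an inequality of Stone (1985), and the proof of Theorem 3 follows the partialling-out approach of Donald and Newey (1994) and Li (2000). What we add is the observation that Lemma 1 and Taylor's formula together make the eigenvalue and rate analysis unnecessary for identification.

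## Appendix

Constants $C$ do not depend on $n$ and may change from line to line. Theorem 1 uses two textbook facts.

**(F1)** A function that is Hölder smooth of order $d\le q$ is within $CK^{-d}$ of a spline in the supremum norm (de Boor, 2001, Chapter XII). Hence there is a nonrandom $f^*=\mu+\sum_j f_j^*\in\mathcal M$ with $\sup|f_j-f_j^*|\le CK^{-d}$ for all $j$ and $f_j^*=f_j$ for $j>p_1$. These $f_j^*$ need not be centered.

**(F2)** If $H_n$ are nonrandom linear spaces of continuous functions with dimension $D=o(n)$, then $\sup_{u\in H_n}|\nu_n(u>0)-\nu(u>0)|\to0$ in probability. This is the Vapnik–Chervonenkis theorem for half-spaces: for any $\nu$, the supremum exceeds $t$ with probability at most $8(en/D)^De^{-nt^2/32}$ (Devroye, Györfi, and Lugosi, 1996, Chapters 12 and 13).

Since $q\ge3$, Taylor's formula applies to a spline $u$ and its tangent line $\ell$ at $0$. Together with $\sup|\ell|\le2\|\ell\|$, which holds for every linear function on $[0,1]$, it gives
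$$
\sup|u-\ell|\le\|u''\|,\qquad \sup|u|\le3(\|u\|+\|u''\|). \tag{3}
$$

**Lemma 1.** *Assume (A1), (A3), (A4) and $K/n\to0$. There is $c>0$ such that, with probability tending to one, every $g\in\mathcal S$ with $\|g-f\|_n\le c$ has $\|g_j\|\ge c$ for $j\le s$ and $\|g_j''\|\ge c$ for $j\le p_1$.*

*Proof.* We claim that, for some $\eta>0$, these norms are at least $\eta$ whenever $\nu(|g-f|>\eta)\le\eta$. Here $g$ is any additive spline, with any $K$ and any centering.

If not, there are additive splines $g^m\to f$ in $\nu$-measure and an index $j$ such that either

(i) $j\le s$ and $\|g_j^m\|\to0$, or

(ii) $j\le p_1$ and $\|(g_j^m)''\|\to0$.

Let $\ell_m$ be zero in case (i), and the tangent line of $g_j^m$ at $0$ in case (ii). Along a subsequence, $g^m\to f$ $\nu$-almost everywhere and $g_j^m-\ell_m\to0$ almost everywhere, using (3) in case (ii).

Write $x=(t,z)$ with $t=x_j$. By (A1), each point of $[0,1]$ has an interval neighborhood $I$ such that $\rho>0$ on some box $I\times J$. By Fubini's theorem we can fix $z\in J$ with $g^m(t,z)\to f(t,z)$ for almost every $t\in I$. By additivity there are constants $c_m$ with $\ell_m+c_m\to f_j$ almost everywhere on $I$. So the continuous function $f_j$ is constant on $I$ in case (i), and linear on $I$ in case (ii). As $[0,1]$ is connected, the same holds on $[0,1]$. This contradicts (A3) and proves the claim.

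Take $c\le\eta$ with $c^2\le\eta^3/2$. If $\|g-f\|_n\le c$, Markov's inequality gives $\nu_n(|g-f|>\eta)\le\eta/2$. Apply (F2) to the span of $\mathcal S$ and $f$, which contains $\pm(g-f)-\eta$. With probability tending to one, all such $g$ have $\nu(|g-f|>\eta)\le\eta$, and the claim applies. ∎

**Proof of Theorem 1.** Split the penalty in (1) as $A(g)+N(g)$, where
$$
A(g)=\sum_{j\le s}p_{\lambda_1}(\|g_j\|)+\sum_{j\le p_1}p_{\lambda_2}(\|g_j''\|).
$$
Then $N\ge0$, $N=0$ on $\mathcal M$, and $A\le\bar A:=(a+1)(s\lambda_1^2+p_1\lambda_2^2)/2\to0$.

Let $P$ be the least squares projection onto $\mathcal S$. Put $R(g)=\|PY-g\|_n$ and $\delta=\min_{\mathcal M}R$. By Pythagoras' theorem, $Q$ differs from $R^2+A+N$ by a constant. Hence
$$
G=\{g\in\mathcal S: R(g)^2+A(g)+N(g)\le\delta^2+\bar A\}
$$
is a sublevel set of $Q$ that contains every oracle estimator.

*Step 1: $A$ is constant on $G$.* Since $E\|P\epsilon\|_n^2\le\sigma^2(pK+1)/n$, (F1) gives
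$$
\delta\le R(f^*)\le\|P\epsilon\|_n+\|f-f^*\|_n=O_p(r_n). \tag{4}
$$
Uniformly over $g\in G$, therefore, $\|g-f\|_n\le R(g)+R(f^*)+\|f^*-f\|_n=o_p(1)$. By Lemma 1, (2) and $\lambda_1,\lambda_2\to0$, with probability tending to one we have $A=\bar A$ on $G$. Then
$$
R(g)^2+N(g)\le\delta^2\qquad\text{for all }g\in G. \tag{5}
$$

*Step 2: $G$ lies in $\mathcal M$.* Let $g\in G$, $\lambda=\min(\lambda_1,\lambda_2)$ and
$$
T=\sum_{j>s}\|g_j\|+\sum_{j>p_1}\|g_j''\|.
$$
Delete the components $j>s$ of $g$, and replace those with $p_1<j\le s$ by their tangent lines. The resulting function belongs to $\mathcal M$, and by (3) it is uniformly within $3T$ of $g$. Hence $\delta-R(g)\le3T$. From (2) and (5),
$$
\lambda\min(T,\lambda)\le N(g)\le\{\delta+R(g)\}\{\delta-R(g)\}\le6\delta\min(T,\delta). \tag{6}
$$
By (4), $6\delta<\lambda$ with probability tending to one. Then (6) forces $T=0$, that is, $g\in\mathcal M$.

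By (5), such a $g$ has $R(g)=\delta$ and so is an oracle estimator. Thus $G$ is the set of oracle estimators and $Q$ is constant on it. Being a nonempty sublevel set, $G$ is the set of minimizers of $Q$. This gives (a) and (b), and Lemma 1 gives (c). ∎

The proof of the main theorem is now complete. The rest of the Appendix concerns only Theorems 2 and 3, for which we also use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1) in the following form.

**(F3)** Let $H$ be a nonrandom linear space of dimension $D$ on which $\sup u^2\le L\|u\|_\nu^2$. With probability at least $1-2De^{-n/(8L)}$, all $u\in H$ satisfy $\|u\|_\nu^2/2\le\|u\|_n^2\le2\|u\|_\nu^2$.

**Lemma 2.** *Assume (A1).*

*(a) Let $\xi,\xi'$ be independent and uniform on $[0,1]$. For every continuous additive $g$, every $j$ and every $t>0$,*
$$
\Pr\{|g_j(\xi)-g_j(\xi')|>Ct\}\le C\nu(|g|>t),\qquad \Big\|g_j-\int g_j\Big\|\le C\|g\|_\nu .
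$$

*(b) If $K\log K/n\to0$, then with probability tending to one, $\|g\|_\nu^2/2\le\|g\|_n^2\le2\|g\|_\nu^2$ for all $g\in\mathcal S$.*

*Proof.* (a) Divide $[0,1]$ into $m$ equal intervals. By (A1) and uniform continuity we can fix $m$ so that, for any two equal or adjacent intervals $I,I'$, the density is bounded away from zero on some box $(I\cup I')\times J$. Let $\zeta,\zeta',Z$ be independent and uniform on $I,I',J$. Then
$$
g_j(\zeta)-g_j(\zeta')=g(\zeta,Z)-g(\zeta',Z),
$$
and both arguments of $g$ have density at most $C\rho$. So this difference exceeds $2t$ in absolute value with probability at most $C\nu(|g|>t)$.

Given the intervals containing $\xi$ and $\xi'$, link them by at most $m$ such steps. A union bound gives the first inequality. Integrating it against $t\,dt$ gives the second.

(b) Write $g=c_0+\sum_j(g_j-\int g_j)$. By (a) and (A1), each summand, and hence also $c_0$, has norm at most $C\|g\|_\nu$. Equivalence of norms for polynomials of degree below $q$, rescaled to each knot interval, gives $\sup g^2\le CK\|g\|_\nu^2$. Now apply (F3). ∎

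**Proof of Theorem 2.** Step 1 above used no lower bound on $\lambda_1,\lambda_2$, and $\hat f\in G$. So (4) and (5) give $\|\hat f-f^*\|_n=O_p(r_n)$, which proves the first assertion.

For the second, put $u_j=\hat f_j-f_j^*$ and $c_j=\int u_j$. By Lemma 2, $\|u_j-c_j\|=O_p(r_n)$, and then also $\|u_j-c_j\|_n=O_p(r_n)$. The sample mean of $u_j$ is $O_p(n^{-1/2}+K^{-d})$, because $\hat f_j$ has sample mean zero and $Ef_j(X_j)=0$. Hence $c_j=O_p(r_n)$, and (F1) completes the proof. ∎

**Proof of Theorem 3.** Let $\mathcal S_1$ be the space of additive splines in $X^{(1)}$, constants included, and let $P_1$ be the least squares projection onto it. Put $U=W-P_1W$ and $e=f-f^*$. By Theorem 1, with probability tending to one, $\hat\beta$ satisfies the oracle normal equations
$$
\langle U,U^T\rangle_n(\hat\beta-\beta_0)=\langle U,\epsilon+e\rangle_n .
$$
Let $\gamma=\|U-V\|_n$. By (F1) applied to $h$, $\gamma\le\|P_1V\|_n+CK^{-d}$. The vector $V$ is bounded and is orthogonal in $L_2(\nu)$ to the additive functions of $X^{(1)}$, including $e$. Computing second moments gives $\sqrt n\langle U-V,\epsilon\rangle_n=O_p(\gamma)$ and $\sqrt n\langle V,e\rangle_n=O_p(K^{-d})$. Also $|\langle U-V,e\rangle_n|\le C\gamma K^{-d}$. The theorem therefore follows from $\langle V,V^T\rangle_n\to\Sigma$ and the central limit theorem for $\sqrt n\langle V,\epsilon\rangle_n$, once we show that
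$$
\gamma=o_p(1),\qquad \sqrt n\,\gamma K^{-d}=o_p(1). \tag{7}
$$
We treat each coordinate of $V$ separately, and split the sequence into two cases.

*Case 1: $K\le n/\log^2n$.* Let $\{\phi_k\}$ be an $L_2(\nu)$-orthonormal basis of $\mathcal S_1$. On the event in Lemma 2(b), $\|P_1V\|_n^2\le2\sum_k\langle V,\phi_k\rangle_n^2$. The sum has expectation $\sum_kE(V^2\phi_k^2)/n\le CK/n$. So $\gamma=O_p(r_n)$, and (7) holds because $\sqrt n\,r_nK^{-d}=K^{1/2-d}+\sqrt nK^{-2d}\to0$.

*Case 2: $K>n/\log^2n$.* Now $\sqrt nK^{-d}\to0$, so we need only $\|P_1V\|_n=o_p(1)$. Let $v\in\mathcal S_1$ have fitted values $P_1V$, and fix a large $t$. Since $\|v\|_n\le\sup|V|$, Markov's inequality and (F2) give $\nu(|v|>t)\le C/t^2$ with probability tending to one.

By Lemma 2(a) and Fubini's theorem, each $v_j$ stays in an interval of length $Ct$ outside a set of measure $C/t^2$. Truncating each $v_j$ to that interval gives an additive function $u$ of $X^{(1)}$ with $\nu(u\ne v)\le C/t^2$. For large $t$ there is a point where $u=v$ and $|v|\le t$, so $\sup|u|\le Ct$.

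Put $L=(\sup|V|+Ct)^2$. Apply (F2) to the span of $\mathcal S_1$ and $V$, and integrate over levels in $(0,L)$. Using $\int Vu\,d\nu=0$ in the last step, we obtain
$$
\begin{aligned}
\|V\|_n^2-\|P_1V\|_n^2=\|V-v\|_n^2
&\ge\int\min\{(V-v)^2,L\}\,d\nu+o_p(1)\\
&\ge\int_{\{u=v\}}(V^2-2Vu)\,d\nu+o_p(1)\\
&\ge\|V\|_\nu^2-C/t+o_p(1).
\end{aligned}
$$
Thus $\|P_1V\|_n^2\le C/t+o_p(1)$, with $C$ independent of $t$. Since $t$ can be arbitrarily large, (7) follows. ∎
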